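# A Bicriteria Approximation Scheme for the Stochastic Dynamic Traffic Assignment Problem with Point Queues

Claude

*Autonomous unpublished manuscript*

**Abstract:** This paper gives an approximation scheme for multistage stochastic dynamic traffic assignment in networks with one destination and point-queue exit functions, where traffic is divisible and may be held. The inputs may have any dependence over space and time and are known only through a conditional simulator. For each fixed $\varepsilon>0$, a randomized procedure yields a feasible nonanticipative policy in time polynomial in the size of the network and the number of periods. The expected total travel time of this policy is at most the optimal value for inputs that are larger by the factor $1+\varepsilon$. Without this allowance, the optimal value is PSPACE-hard to approximate within any constant factor. A running time polynomial in $1/\varepsilon$ is impossible unless PSPACE = BPP.

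**Keywords:** traffic assignment, multistage stochastic programming, flows over time, approximation schemes.

## 1. Introduction

Merchant and Nemhauser [15] formulated dynamic traffic assignment to a single destination as a mathematical program. Carey [5] obtained a convex program by allowing traffic to be held on an arc. Birge and Ho [3] introduced random inputs and solved the resulting multistage linear program by nested decomposition [2]. Their method visits the whole scenario tree, which generally grows exponentially with the horizon, and their computations branch only within the first three periods. Later traffic models avoid the tree by using affine decision rules (Ben-Tal et al. [1]) or a plan that is robust against sampled scenarios (Calafiore et al. [4]). They do not bound the loss relative to the best nonanticipative policy.

General methods leave the same difficulty. The sampling bounds of Shapiro [17] and Swamy and Shmoys [19] are polynomial only for a fixed number of stages. The bounds for dual dynamic programming (Lan [13]) assume independent stages and are exponential in the dimension of the state. Zhang and Jaillet [20] and Cetin, Chen and Goldberg [6] avoid exponential dependence on the horizon for certain convex and packing problems. They assume bounds on the data and allow an additive error proportional to the horizon, which does not give a relative guarantee for travel time in a congested network. For flows without transit times, the online algorithms of Chen, Im and Petety [7] use slightly more capacity than the optimum and lose a constant factor, which grows as the extra capacity shrinks.

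In this paper, we show that the scenario tree can be avoided when the arcs are point queues, traffic may be held, and the objective is total travel time. For each fixed $\varepsilon>0$, we compute in polynomial time, from a conditional simulator, a policy that costs no more than the best nonanticipative policy would cost with $1+\varepsilon$ times the traffic. This form of comparison is that of Roughgarden and Tardos [16]. The single-destination network, the number of stages and the dependence among inputs are arbitrary. We also show that the allowance cannot be removed unless PSPACE = BPP.

The procedure decomposes the problem by time scales. A routing that looks $L$ periods into the future can be carried out $L$ periods late, and this matters little to trips that last much longer than $L$. We reduce the look-ahead by a large constant factor at a time, using stochastic programs with a fixed number of stages. The difficulty is that late traffic displaces new traffic, which then becomes late in turn. A cut argument (Lemma 3) shows that a small amount of spare capacity makes this process die out.

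## 2. Multistage Stochastic Program Formulation

The network notation follows [3]:

- $G=(\mathcal N,\mathcal E)$ is a directed graph with arcs $j=1,\dots,a$;
- $n$ is the destination node, which no arc leaves;
- $A(q)$ and $B(q)$ are the sets of arcs leaving and entering node $q$;
- $i=0,\dots,N-1$ are the periods;
- $\xi_i$ is the observation made at the start of period $i$;
- $F_{ij}$ is the external input to arc $j$ in period $i$, and is part of $\xi_i$;
- $x_{ij}$, $u_{ij}$ and $d_{ij}$ are the volumes on, leaving, and admitted to arc $j$ in period $i$.

We write $|\cdot|$ for the sum of the entries of a nonnegative vector. The assumptions are as follows.

**(A1)** The exit functions are $g_j(x)=\min\{x,c_j\}$, with positive integer capacities $c_j$ that are deterministic and constant over time.

**(A2)** The inputs are nonnegative integers. Each $c_j$ and each $\xi_i$ is written with at most $\beta$ bits.

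**(A3)** Given any possible history $\xi_0,\dots,\xi_{i-1}$, a simulator returns a fresh sample from the conditional distribution of $\xi_i$. A call counts as one step.

A road with a longer free-flow time is represented by a path of arcs. An input at a node is represented by an access arc into that node. The stochastic dynamic traffic assignment problem (SDTAP) is

$$z(F)=\min\ \mathbb E\sum_{i=0}^{N-1}\sum_{j=1}^a x_{ij}\tag{SDTAP.0}$$

subject to

$$x_{0j}=F_{0j},\qquad x_{i+1,j}=x_{ij}-u_{ij}+d_{ij}+F_{i+1,j};\tag{SDTAP.1}$$

$$\sum_{j\in A(q)}d_{ij}=\sum_{j\in B(q)}u_{ij},\qquad q\ne n;\tag{SDTAP.2}$$

$$0\le u_{ij}\le g_j(x_{ij}),\qquad d_{ij}\ge0;\tag{SDTAP.3}$$

$$u_{ij}\text{ and }d_{ij}\text{ depend only on }\xi_0,\dots,\xi_i.\tag{SDTAP.4}$$

The inequality in SDTAP.3 permits holding. Birge and Ho also impose an ordered solution property that forbids it. We treat the linear program only.

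It is convenient to use the time-expanded network. Its nodes are the *positions* $(j,i)$ and the junctions $(q,i)$. Its *links* are

- holding links $(j,i)\to(j,i+1)$, of infinite capacity;
- exit links $(j,i)\to(q,i)$ for $j\in B(q)$, of capacity $c_j$;
- entry links $(q,i)\to(j,i+1)$ for $j\in A(q)$, of infinite capacity.

The nodes $(n,i)$ and all nodes with $i\ge N$ are identified with a single *sink*. Periods outside $0,\dots,N-1$ have no inputs and empty observations. A path or flow that is shifted to a later time is cut off where it first reaches the sink. By (A1), shifting preserves capacities.

A *routing* $y$ consists of a flow $y^v$ of value $F_v$ from each position $v$ to the sink, such that the sum of these flows obeys the capacities. It has *foresight* $\lambda$ if its flows on links with tails in period $i$ depend only on $\xi_0,\dots,\xi_{i+\lambda-1}$ and on a random seed independent of $\xi$. A routing with foresight 1 is a feasible, possibly randomized, policy for SDTAP.

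Splitting each $y^v$ proportionally at every node decomposes it into paths. A *vehicle* is an infinitesimal part of the flow on one path. Its *travel time* $T$ is the number of positions on that path before the sink, so $1\le T\le N$. Its *age* is the number of periods since its input. We write $\int_y$ for the sum over paths weighted by volume, and define

$$J_\tau(y)=\mathbb E\int_y (T-\tau)^+ .$$

This is the expected time spent in the network at ages $\tau$ and above. In particular, $J_0$ is the objective SDTAP.0.

Fix $0<\varepsilon\le1$, and let

$$K=\lceil 7/\varepsilon\rceil,\qquad \delta=1/K,\qquad \theta=(1-\delta)^{-2}.$$

Then $(1-\delta)^{-3}\le1+\varepsilon$. Let $f$ be an optimal policy for the inputs $(1+\varepsilon)F$, divided by $1+\varepsilon$ and split proportionally. It is a routing for $F$ with foresight 1, and

$$(1+\varepsilon)J_0(f)=z((1+\varepsilon)F).\tag1$$

The flow $\theta f$ uses at most the fraction $1-\delta$ of every capacity. We use $f$ only in the analysis.

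## 3. Decomposition by Time Scales

The basic step is a *reduction* that turns a routing $y'$ with foresight $L$ into a routing $y$ with foresight $\lambda$. Here $\lambda\le L$ are powers of two, and an integer $\tau\ge0$ is given. Let

$$M=KL,\qquad W=K^2L,\qquad D=W+L,\qquad \Delta=3W+2L,\qquad \Lambda=K^{K+4}L.$$

The reduction averages $K^2$ *copies* of the network, each with the full capacities. In copy $k=0,\dots,K^2-1$, time is divided into *windows* $[w,w+W)$ with $w\equiv kL \pmod W$. Only windows that meet $[0,N)$ are used. Each window consists of $K$ *phases* of $M$ periods. A period is *active* if it is neither in the last phase of its window nor among the last $L$ periods of its phase. Every period is active in exactly $(K-1)^2=K^2/\theta$ copies.

At each position $v$ of an active period, copy $k$ is offered the input $\theta F_v$. It *refuses* an amount $r^k_v$ and *accepts* the rest. In inactive periods it is offered nothing. The average offer is $F_v$, so the average refusal $r_v$ is at most $F_v$.

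The volume $r_v$ is held on its arc for $D$ periods. It then appears as a *deferred input* in every copy. Let $I$ be the vector of deferred inputs. To find a possible route for them, take a flow of value $r_v$ bounded by $y'^v$, by moving forward in time and filling the outgoing links of each node in a fixed order. Shift these flows by $D$ and call their sum $\zeta$. Then $\zeta$ carries $I$ to the sink within the capacities. Let $h_i$ be the vector of volumes that $\zeta$ brings to the positions of period $i$ from period $i-1$, with $h_i=0$ for $i\ge N$.

A copy does not have to follow $\zeta$. In each window it solves a subproblem with the following constraints.

1. The accepted input at each position is a separate commodity. One further *deferred commodity* consists of the deferred inputs $I_w$ of the window and a volume $\ell^-\le h_w$ carried in from the preceding window. In the first window, $\ell^-=0$.
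2. The commodities flow through the window and jointly obey the capacities.
3. The volume that reaches the positions of period $w+W$ is divided into a part $\ell^+\le h_{w+W}$, which is *carried* to the next window, and a remainder, which is *parked*. Parked vehicles are held until the horizon.
4. The window is divided into $W/\lambda$ *stages* of $\lambda$ periods. The decisions of a stage may use all observations up to the end of that stage.

Let $C$ be the time that accepted vehicles spend in the window at ages $\tau$ and above. Let $P$ be the parked volume, and let $\alpha=|\ell^-|+|I_w|-|\ell^+|$. The objective is

$$\min\ \mathbb E\,\Psi,\qquad \Psi=C+NP+(\Delta+\Lambda)\sum_{v\text{ in the window}}r_v^k-\Lambda\alpha.\tag{SUB}$$

Thus $\Lambda$ acts as a deposit. It is paid when a vehicle is refused and returned when the deferred volume is reduced.

The routing $y$ is the average of the copies, together with the $D$ periods of holding. Vehicles in a deferred commodity keep their origins and are assigned to its outgoing links in a fixed order.

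**Lemma 1.** The data $\ell^-$, $I_w$ and $h_w,\dots,h_{w+W}$ of a window are determined by the seed and the observations before period $w$. For any feasible solutions of the subproblems, $y$ is a routing with foresight $\lambda$, and

$$J_\tau(y)\le J_L(y')+\frac1{K^2}\sum_{k}\ \sum_{\text{windows of }k}\mathbb E\,\Psi.\tag2$$

**Proof:** The vectors $I_w$ and $h_w,\dots,h_{w+W}$ depend on $r$ and $y'$ only in periods before $w+W-D=w-L$. These decisions have foresight at most $L$. The vector $\ell^-$ is fixed in the stage that ends with period $w-1$. This proves the first statement, and the foresight of $y$ follows. Averaging preserves the capacities, and the average accepted input at $v$ is $F_v-r_v$. Hence $y$ is a routing.

The time counted by $J_\tau(y)$ is covered by the terms $C+NP$, the holding time $D|r|$, and the time of the deferred commodities. In one copy, the last of these is at most $W\sum_w(|h_w|+|I_w|)$. A path with $T$ positions meets at most $T/W+1$ window starts. This time is therefore at most

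$$\int_\zeta (T+2W)\le\int_{y'}(T-L)^++(L+2W)|r|.$$

Since $D+L+2W=\Delta$, it remains to cover $\Delta|r|$. In each copy, the sum of $\alpha$ over the windows telescopes to at most $|I|\le|r|$. The average total refusal is $|r|$. The last two terms of $\Psi$ therefore contribute at least $\Delta|r|$ to the average. ■

We next bound the optimal value of SUB. This requires a fact about static flows, related to the lexicographically optimal flows of Megiddo [14].

Consider a finite network with a sink, and with supplies $\sigma\ge0$ and storage bounds $h\ge0$ at the other nodes. A *clearing* is a flow within the capacities that takes all supply to the sink, except for amounts at most $h$ left at the nodes. For a set $X$ of non-sink nodes, let $c(X)$ be the capacity of the links leaving $X$. By Gale's theorem [10], a clearing exists if and only if

$$\sigma(X)\le c(X)+h(X)\quad\text{for all }X.\tag3$$

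A set is *tight* if it satisfies (3) with equality.

**Lemma 2.** Suppose that (3) holds. There exist a clearing $e$, which delivers a volume $Q$ to the sink, and sets $Y\subseteq Z$ of non-sink nodes such that:

a) $Y$ contains every tight set, and $Q$ equals $c(Y)$ plus the supply outside $Y$;

b) $\delta c(Z)\le Q$, and $e$ uses at most the fraction $\delta$ of the capacity of each link with tail outside $Z$.

**Proof:** Choose a clearing that maximizes $Q$. Let $Y$ be the set of nodes that cannot reach the sink in its residual network. The links leaving $Y$ are saturated, and no flow enters $Y$. By maximality, nothing is left outside $Y$. This gives the formula for $Q$. In any clearing, the links leaving a tight set are saturated and those entering it are empty. Every tight set therefore lies in $Y$.

Now consider pairs $(e,Z)$ in which $e$ is a clearing that delivers $Q$, the set $Z$ contains $Y$, and the following hold: nothing is left outside $Z$, no flow enters $Z$, and each link leaving $Z$ carries at least the fraction $\delta$ of its capacity. One such pair has $Z=Y$. Choose a pair with $Z$ largest. All flow leaving $Z$ reaches the sink, so $\delta c(Z)\le Q$.

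Delete $Z$ and regard the flow from $Z$ as additional supply. Let $\sigma'$ and $c'$ be the supplies and cut capacities of the remaining network. Let $\rho\le1$ be the largest ratio $\sigma'(X)/c'(X)$ over sets with positive supply, or zero if there are none. By Gale's theorem, we can replace $e$ on the remaining network by a flow that takes $\sigma'$ to the sink and uses at most the fraction $\max\{\rho,\delta\}$ of each capacity.

Suppose $\rho>\delta$, and let $X$ attain the ratio. In the remaining network, the links leaving $X$ carry the fraction $\rho$ of their capacities and those entering $X$ are empty. Then $Z\cup X$ gives a larger pair, a contradiction. ■

**Lemma 3.** Given the data of a window, SUB has a nonanticipative feasible solution that satisfies, in every scenario,

$$\Psi\le\theta\int\Big[(\min\{T,L\}-\tau)^++3\Lambda\,\mathbf 1\{T>L\}\Big].\tag4$$

The integral is over the vehicles of $f$ that enter in the active periods of the window.

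**Proof:** Give each offered vehicle its path in $\theta f$ as a *guide*. The step that a guide takes in a period is known in that period. Vehicles whose guides agree so far form a parcel. If only part of a parcel is refused or stopped, each part keeps a proportional share of the parcel's future guides.

Accepted vehicles will follow their guides until they reach the sink or are *stopped*. A vehicle stopped at $(j,i)$ is held until $(j,i+M)$, which we call the *shift* of $(j,i)$.

*Construction.* For $p=1,\dots,K$, let $\mathcal T_p$ be the network formed by the nodes of phase $p$, the positions of the following period, and the sink. The positions of the following period have the storage bounds $h$ given by $\zeta$. Other nodes have no storage. The supplies of $\mathcal T_p$ are

- the volume $\ell_{p-1}$ left by the preceding clearing, with $\ell_0=\ell^-$;
- the deferred inputs $I_p$ of the phase;
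- the vehicles stopped in phase $p-1$, at their shifts, omitting any whose shift is the sink.

We will ensure that these supplies satisfy (3). This holds for $p=1$, because the supplies can follow $\zeta$. At the start of phase $p$, apply Lemma 2 to obtain $e_p,Q_p,Y_p,Z_p$. Send the supplies along $e_p$, and let $\ell_p$ be the volume that it leaves.

During a phase $p<K$, maintain a trial supply on $\mathcal T_{p+1}$. It consists of $\ell_p$, $I_{p+1}$, and the vehicles accepted so far in phase $p$ that have not reached the sink. Each of these vehicles is counted at the shift of its current position or, if it has been stopped, of its stopping position. Initially the trial supply can follow $\zeta$, so it satisfies (3).

Call a position *blocked* if its shift lies in a set that is tight for the current trial supply. In each period, process the parcels one at a time, moving volume continuously according to two rules.

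1. Accept new input until its position is blocked. Refuse the rest.
2. Stop a moving vehicle if its age is $L$, if its position is in $Z_p$, or if its position or the next position of its guide is blocked. Otherwise let it take the next step of its guide.

These rules never add supply to a tight set or remove supply from one. Hence (3) is maintained, and tight sets remain tight. The last $L$ periods of the phase are inactive, so every accepted vehicle reaches the sink or is stopped within the phase. The final trial supply is thus the actual supply of $\mathcal T_{p+1}$. By Lemma 2(a), the shift of every position that was ever blocked lies in $Y_{p+1}$.

Moving vehicles use only exit links with tails outside $Z_p$, and they use at most the fraction $1-\delta$ of the capacity. By Lemma 2(b), they fit together with $e_p$. Nothing is offered in phase $K$. We therefore obtain a nonanticipative feasible solution with $\ell^+=\ell_K$ and $P=0$.

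*Refused volume.* Among the vehicles offered in phase $p$, let $r_p$ be the volume refused, $s_p$ the volume stopped, and $R_p$ the volume whose guides have $T>L$. Set $s_0=R_0=0$. Let $\alpha_p=|\ell_{p-1}|+|I_p|-|\ell_p|$, so that $\sum_p\alpha_p=\alpha$. By conservation, $Q_p-\alpha_p$ is the supply of stopped vehicles in $\mathcal T_p$.

A guide of phase $p$ with $T\le L$ lies in $\mathcal T_p$ and ends at the sink. If it meets a set $X$ of non-sink nodes, it uses a link leaving $X$. The volume of guides of phase $p$ that meet $X$ is therefore at most

$$(1-\delta)c(X)+R_p.\tag5$$

The same bound holds for shifted guides and sets in $\mathcal T_{p+1}$.

For $p<K$, write $Y=Y_{p+1}$. Let $m_p$ be the volume whose shifted guides meet $Y$, and let $s'_p$ be the supply of stopped vehicles in $Y$. Refused vehicles start at blocked positions, so $m_p\ge r_p+s_p'$. By (5), $(1+\delta)m_p\le c(Y)+2R_p$. Lemma 2(a) gives

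$$\alpha_{p+1}\ge c(Y)-s'_p\ge c(Y)-m_p+r_p .$$

With $b_p=\alpha_p+2R_{p-1}$, it follows that

$$b_{p+1}\ge r_p+\delta m_p\ge(1+\delta)r_p.\tag6$$

Also $b_1=Q_1\ge0$, so every $b_p$ is nonnegative. Let $R=\sum_pR_p$ and $b=\sum_pb_p=\alpha+2R$. The total refusal is at most $b/(1+\delta)$.

*Stopped volume.* A stopped vehicle has a guide with $T>L$, a guide that meets $Z_p$, or a shifted guide that meets $Y_{p+1}$. Lemma 2(b) gives $c(Z_p)\le KQ_p\le K(b_p+s_{p-1})$. By (5) and (6),

$$s_p\le 2R_p+c(Z_p)+m_p\le 2R_p+K(s_{p-1}+b_p+b_{p+1})\le K(s_{p-1}+b+R).$$

Hence $s_p\le2K^p(b+R)$ and $\sum_{p<K}s_p\le K^K(b+R)$.

*Objective value.* Let $C_0=\theta\int(\min\{T,L\}-\tau)^+$. Accepted vehicles that are never stopped contribute at most $C_0$ to $C$. Each stopped vehicle contributes at most $W$. Therefore

$$\Psi\le C_0+WK^K(b+R)+\frac{\Delta+\Lambda}{1+\delta}\,b-\Lambda(b-2R).$$

The coefficient of $b$ is at most $WK^K+\Delta-\Lambda/(K+1)$. This is nonpositive because $\Delta\le WK^K=\Lambda/K^2$ and $K^2\ge2(K+1)$. The coefficient of $R$ is at most $3\Lambda$. This proves (4). ■

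The subproblems are solved by conditional sampling, as in Kearns, Mansour and Ng [12] and Shapiro [17]. At each stage, we draw a fresh scenario tree for the remaining stages of the window, with $S$ descendants at each node. We find a basic optimal solution of SUB on this tree and implement its decisions for the current stage. Holding and parking make every such decision feasible for all future inputs.

**Lemma 4.** For $0<\eta\le1$, a sample size $S$ polynomial in $a$, $N$, $W$ and $1/\eta$ ensures that $\mathbb E\,\Psi$ exceeds the expected optimal value of SUB by at most $\eta\,\mathbb E|F|$.

**Proof:** Condition on the observations before the window and on its data. By Lemma 1, later observations still have the distribution supplied by the simulator. Drop the constant term of $\Psi$. All remaining cost coefficients are nonnegative.

Let $H=W/\lambda$. The state $x$ between stages lists the volume of each commodity on each arc, and has dimension $\nu\le a(aW+1)$. Let $V_t(x,\omega)$ be the optimal expected cost from stage $t$ on, given the history $\omega$ through stage $t$. Removing vehicles from $x$ cannot increase this cost. An added vehicle can be held and parked at cost at most $\kappa=W+N$. Hence $V_t$ is nondecreasing in $x$ and is $\kappa$-Lipschitz in the 1-norm.

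Let $U_t$ be the volume supplied or offered through stage $t$. The states after that stage lie in $\Omega_t=\{x\ge0:|x|\le U_t\}$, and $U_H\le\theta|F|+|r|\le3|F|$. Put $\eta_0=\eta/(3H^2)$. At a tree node of stage $t<H$, with history $\omega$ and descendants $\omega_1,\dots,\omega_S$, let $\gamma$ be the oscillation (maximum minus minimum) on $\Omega_t$ of

$$\frac1S\sum_{l=1}^SV_{t+1}(x,\omega_l)-\mathbb E[V_{t+1}(x,\cdot)\mid\omega].\tag7$$

Subtracting $V_{t+1}(0,\cdot)$ from each value function leaves $\gamma$ unchanged and puts its values in $[0,\kappa U_t]$. The set $\Omega_t$ has a net of radius $\eta_0U_t/(8\kappa)$ with at most $\Gamma=(1+8\kappa\nu/\eta_0)^\nu$ points. By Hoeffding's maximal inequality, the expected largest absolute error on the net is at most $\kappa U_t\sqrt{\ln(2\Gamma)/(2S)}$. Leaving the net adds at most $\eta_0U_t/4$. Thus $S=\lceil8(\kappa/\eta_0)^2\ln(2\Gamma)\rceil$ gives $\mathbb E[\gamma\mid\omega]\le\eta_0U_t$.

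Define $\hat\gamma$ in the same way, with the value functions of the sampled tree in the first term of (7). Put $\hat\gamma=0$ at the last stage. If two continuation costs differ by an amount in some interval, the resulting minima differ by an amount in that interval. Hence $\hat\gamma$ is at most $\gamma$ plus the average of $\hat\gamma$ over the immediate descendants. By induction, $\mathbb E[\hat\gamma\mid\omega]\le H\eta_0\,\mathbb E[U_H\mid\omega]$.

Evaluated with the true continuation cost, the implemented decision is within the root's $\hat\gamma$ of the best decision. Summing over the $H$ stages bounds the expected loss by $H^2\eta_0\,\mathbb EU_H\le\eta\,\mathbb E|F|$. ■

**Corollary 1.** With the sample size of Lemma 4, the reduction satisfies

$$J_\tau(y)\le J_L(y')+\mathbb E\int_f\Big[(\min\{T,L\}-\tau)^++3K^{K+4}L\,\mathbf 1\{T>L\}\Big]+N\eta\,\mathbb E|F|.\tag8$$

**Proof:** Substitute Lemmas 3 and 4 in (2). Each period is active in the fraction $1/\theta$ of the copies, and each copy has at most $N$ windows. ■

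The second term in the integral is large for trips whose duration is close to $L$. The algorithm makes this term small by using widely spaced values of $L$ and averaging over their placement. This averaging, like that over the copies, is the shifting technique of Hochbaum and Maass [11].

**Time Scale Decomposition (TSD)**

**0. Initialization.** Let $\mu=\lceil12K^{K+4}/\varepsilon\rceil$ and $\eta=\varepsilon/(2N(N+1))$. Perform Steps 1 and 2 for each offset $o=0,\dots,\mu-1$.

**1. Choose the scales.** Let $L_l=2^{o+l\mu}$ for $l=0,\dots,\bar l$, where $\bar l$ is the first index with $L_{\bar l}\ge N$. Let $L_{-1}=0$. Let $y_{\bar l}$ be the routing that holds every vehicle until the horizon.

**2. Reduce the foresight.** For $l=\bar l,\dots,0$, define $y_{l-1}$ as the reduction of $y_l$ with $L=L_l$, $\tau=L_{l-1}$ and $\lambda=\max\{1,L_{l-1}\}$.

**3. Implement.** As observations arrive, solve each stage of each subproblem as soon as its observations are complete. In each period, use the average of the $\mu$ routings $y_{-1}$.

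A subproblem never simulates the decisions made at another scale. By Lemma 1, everything it needs from them has been computed before its window begins. The work at the different scales is therefore additive.

**Theorem 1.** Assume (A1)–(A3) and fix $0<\varepsilon\le1$. TSD yields a randomized nonanticipative policy that satisfies SDTAP.1–3 in every scenario. Its expected total travel time is at most $z((1+\varepsilon)F)$. Its running time, including simulator calls, is polynomial in $a$, $N$ and $\beta$.

**Proof:** Each $y_{-1}$ has foresight 1, so their average is feasible and nonanticipative.

Fix an offset and add (8) over the scales. Since $T\le N$, we have $J_{L_{\bar l}}(y_{\bar l})=0$ and

$$\sum_{l=0}^{\bar l}(\min\{T,L_l\}-L_{l-1})^+=T.$$

There are at most $N+1$ scales, and $\mathbb E|F|\le J_0(f)$. The sampling terms therefore total at most $(\varepsilon/2)J_0(f)$.

Over all offsets, the numbers $L_l$ are distinct powers of two. Those below $T$ sum to less than $2T$. The average of $J_0(y_{-1})$ is consequently at most

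$$\Big(1+\frac{6K^{K+4}}{\mu}+\frac\varepsilon2\Big)J_0(f)\le(1+\varepsilon)J_0(f).$$

By (1), the right side is $z((1+\varepsilon)F)$.

Every subproblem has at most $K^22^\mu$ stages, a number that depends only on $\varepsilon$, and $W\le K^22^\mu N$. TSD thus solves polynomially many linear programs of polynomial size.

It remains to bound the lengths of the numbers. The constraint matrices have entries $0$ and $\pm1$. Each basic solution multiplies the common denominator of the flows computed so far by a determinant of polynomial length. The other operations on flows are additions, subtractions, comparisons and multiplications by $\theta$, $K^{-2}$ or $\mu^{-1}$. All numbers therefore have polynomial length. ■

By scaling, $z((1+\varepsilon)F)$ is $1+\varepsilon$ times the optimal value for the original inputs with capacities $c_j/(1+\varepsilon)$. The theorem can be read in either form.

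## 4. Computational Complexity

This section shows that the allowance in Theorem 1 is needed. The use of probabilistic proof systems to show that stochastic problems are hard to approximate is due to Condon et al. [8]. Dyer and Stougie [9] treat the exact complexity of stochastic programs.

We use Shen's interactive proof [18] for quantified Boolean formulas. Over a finite field, the verifier keeps one field element as a *claim*, initially 1. In each of polynomially many rounds, the prover sends a univariate polynomial. The verifier tests it against the claim and the earlier coins, draws a uniform field element as a public coin, and takes the value of the polynomial there as the new claim. Finally it compares the claim with a polynomial-time function of the coins. A true formula is accepted with certainty for some prover. For a field of sufficiently large polynomial size, a false formula is accepted with probability at most $1/2$ for every prover.

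The degrees in this protocol are at most the larger of 2 and the maximum number of occurrences of a variable. We may bound that number by five, by replacing the occurrences with new innermost existential variables joined by a chain of equivalences. There are then polynomially many possible messages. We take the field size to be a power of two.

**Theorem 2.** Let $\rho\ge1$ be a constant. Under (A1)–(A3), even with a simulator that runs in polynomial time:

a) it is PSPACE-hard to approximate $z(F)$ within the factor $\rho$;

b) unless PSPACE = BPP, no procedure with running time polynomial in $a$, $N$, $\beta$ and $1/\varepsilon$ always yields a policy of expected cost at most $\rho\,z((1+\varepsilon)F)$.

**Proof:** Represent the protocol as a walk of $k$ steps in a layered graph with $m$ edges. The layers alternate between claims and messages. The first layer is the initial claim, and the last is a goal node. At step $t$, a coin $\omega_t$ is shown, and $\omega_1,\dots,\omega_t$ determine which edges of that step are *open*.

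An edge from a claim to a message is open if the message passes the test. An edge from a message to a claim is open if that claim is the value of the message at the current coin. An edge into the goal is open if the final comparison succeeds. Only the coins of message-to-claim steps are used. A walker restricted to open edges can surely reach the goal if the formula is true. Otherwise every walker fails with probability at least $1/2$.

Let $U=\lceil8\rho(2m+2)\rceil$ and $N=kU(U+2)$. Make the goal the destination $n$. Replace each edge $e=(v,v')$ by a node $q_e$ and three arcs:

- a *gate* $(v,q_e)$ of capacity 1;
- a *drain* $(q_e,n)$ of capacity 1;
- a *connector* $(q_e,v')$ of capacity $U$.

One further connector enters the initial node and receives $U$ vehicles in period 0. Each step lasts $U+2$ periods, and its coin is observed in its first period. In every period, each edge $e$ receives one unit of *background* input. This unit is placed on the drain if the period belongs to the step of $e$ and $e$ is open. Otherwise it is placed on the gate.

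Suppose the formula is true. Send all background traffic through its drain, so that at most two background units are present per edge. Move the $U$ vehicles through one open gate in each step, along a winning walk. The cost is at most $(2m+1)N$. For $\varepsilon=1/(U+mN)$, the additional input totals one unit and can be held. Hence

$$z(F)\le z((1+\varepsilon)F)\le(2m+2)N\le UN/(8\rho).\tag9$$

Suppose the formula is false. For a node $v$ from which step $t$ is taken, let $\phi(v)$ be the least probability that a walker at $v$ fails, given $\omega_1,\dots,\omega_t$. Put $\phi(n)=0$. For an edge $e=(v,v')$ of that step, let $\phi(e)=\mathbb E[\phi(v')\mid\omega_1,\dots,\omega_t]$ if $e$ is open, and $\phi(e)=1$ otherwise. Then $\phi(v)\le\phi(e)$.

Let $\mathbb E_i$ denote expectation given the observations through period $i$. Define weights $\pi_{ij}\in[0,1]$ as follows. A connector into $v'$, and the drain of the same edge, have weight $\mathbb E_i\phi(v')$. The gate of $e$ has weight $\mathbb E_i\phi(e)$ until the step of $e$ ends, and weight 1 afterwards. Each weight is a submartingale. A gate weighs at least as much as its drain, with equality whenever the background unit is placed on the drain.

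Consider any policy, and fix the weights of period $i$. Flow leaving a connector loses no weight. The gate and drain of an edge each release at most one unit, so their combined loss is at most the weight of the gate. The background input of that edge adds exactly this weight. If $\bar x_{ij}$ denotes $x_{ij}$ less the background input of period $i$, then

$$\sum_j\pi_{ij}\bar x_{i+1,j}\ge\sum_j\pi_{ij}\bar x_{ij}.$$

The vector $\bar x_{i+1}$ is known in period $i$. By the submartingale property, $\mathbb E\sum_j\pi_{ij}\bar x_{ij}$ is nondecreasing in $i$. It is at least $U/2$ for $i=0$. Every policy therefore has expected cost at least $UN/2$.

Comparison with (9) proves (a). For (b), note that $1/\varepsilon$ and the largest possible cost $N|F|$ are polynomial in the length of the formula. Polynomially many simulated runs of the procedure would distinguish an expected cost of at most $UN/8$ from one of at least $UN/2$. ■

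## 5. Conclusion

For single-destination point-queue networks with holding, the stochastic dynamic traffic assignment problem can be approximated in polynomial time for any number of stages, given a conditional simulator and any fixed allowance in the traffic volume. The problem reduces to polynomially many stochastic programs whose number of stages depends only on that allowance. With no allowance, even a constant-factor approximation is PSPACE-hard.

The degree of the polynomial in Theorem 1 is doubly exponential in a quantity of order $\varepsilon^{-1}\log(2/\varepsilon)$, so the stated parameters are not practical. The proof also depends on the cut structure of point queues. General concave exit functions, several destinations and policies without holding are not covered.
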